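\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}_0}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
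\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\bf Linear Quadratic Optimal Control Problems of Backward Stochastic Differential Equations with Arbitrary Delay and Indefinite Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We study the linear quadratic control of a backward stochastic differential equation with a pointwise delay in the state, the martingale integrand and the control. The coefficients are deterministic and bounded, and the cost has no cross terms. The delay is arbitrary, the weights may be indefinite, and the state equation need not be well posed. We prove that the problem is solvable for all data, including all linear cost terms, if and only if the total control weight is uniformly positive and an operator Riccati equation has a regular solution compatible with the initial weight. In that case the optimal control is unique, it is an affine feedback of the trajectory over the last delay interval, and the optimal cost is explicit. For nonnegative weights the criterion reduces to conditions on matrices of the size of the state. The structural identity and the a priori solvability hypotheses of Meng and Shi are not needed.

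\vspace{2mm}
\noindent{\bf Keywords:}\quad backward linear quadratic control; time delay; Riccati equation; uniform convexity; causal feedback

\section{Introduction}

Time delay enters a control system whenever decisions or past states act with a lag. If the system must also meet a prescribed random target, as in hedging, the natural model is a \emph{backward stochastic differential equation} (BSDE) with delay. The general theory of BSDEs goes back to Pardoux and Peng \cite{PP90}. Delong and Imkeller \cite{DI10} allowed the generator to depend on the past. They proved well-posedness under a smallness condition and showed that existence and uniqueness can fail without it. Chen and Huang \cite{CH15} obtained maximum principles for controlled equations of this kind.

Without delay, the backward \emph{linear quadratic} (LQ) problem is well understood. Lim and Zhou \cite{LZ01} solved it for nonnegative weights. Sun, Wu and Xiong \cite{SWX21} and Sun, Wen and Xiong \cite{SWX22} treated indefinite weights and cross terms under uniform convexity. For forward problems, Sun, Li and Yong \cite{SLY16} proved that uniform convexity is equivalent to strongly regular solvability of the Riccati equation, and L\"u \cite{Lu19} gave a Hilbert space version. Bi, Sun and Xiong \cite{BSX19} and Zhang and Zhang \cite{ZZ23} studied terminal constraints for systems without delay by Lagrange multipliers. For forward systems with memory and a free terminal state, causal feedbacks were constructed by Wang, Yong and Zhou \cite{WYZ22}, Hamaguchi and Wang \cite{HW22}, and Meng, Wang and Zhang \cite{MWZ25}.

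The closest work is that of Meng and Shi \cite{MS20}, who formulated the \emph{delayed backward stochastic LQ} (D-BSLQ) problem.\footnote{All comparisons with \cite{MS20} refer to the arXiv text of August 2020. We have not examined the journal version.} Their Theorems 3.1 and 3.2 concern nonnegative weights and a sufficiently small delay $\delta$. They assume that the delayed coefficients of the state equation vanish on the first delay interval. They also assume an algebraic identity \cite[(3.5)]{MS20} between the coefficients and an infinite family of Riccati solutions. Finally, they assume that a delayed Riccati equation and a coupled delayed and time-advanced equation are solvable. The resulting control at time $t$ contains the conditional expectation of the state at time $t+\delta$.

We consider the same state equation and cost, with bounded deterministic coefficients and a one-dimensional Brownian motion, and we add linear terms to the cost. None of the assumptions just listed is made. There are three contributions.
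\begin{itemize}
\item Firstly, we give a necessary and sufficient condition for solvability for all data, linear terms included, with any delay and with indefinite weights. It is stated through an operator Riccati equation that has no delayed or advanced term. See Theorem \ref{thm1}.
\item Secondly, under this condition the optimal control is a feedback of the trajectory on $[t-\delta,t]$, the optimal cost is explicit, and the Hamiltonian system is uniquely solvable and decoupled. The feedback gains may be unbounded near finitely many times. See Theorems \ref{thm1} and \ref{thm2}. Our cost formula also corrects the one in \cite{MS20}; see Remark \ref{rem-cost}.
\item Thirdly, for nonnegative weights with a uniformly positive control weight, we reduce the condition to one matrix differential equation and two matrix inequalities. It always holds for small delays, hence throughout the setting of \cite{MS20}. It also holds for some systems whose state equation is ill posed. See Theorem \ref{thm3} and Remark \ref{rem-ill}.
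\end{itemize}

Several devices are borrowed. Regarding $Z$ as a control of a forward equation is due to Kohlmann and Zhou \cite{KZ00} and is used in \cite{LZ01}. Our lifted state is a predictor in the sense of Artstein \cite{Art82}, of the type used for Volterra equations in \cite{VZ19,WYZ22}. The martingale decomposition in Proposition \ref{pro-convex} is the one behind Yong's M-solutions \cite{Yong08}. The main new step is Lemma \ref{lem-apriori}, which turns attainability and convexity of the stochastic problem into uniform estimates for a family of static constrained problems.

Section 2 formulates the problem and prepares the tools. Section 3 states the results. The Riccati equation is solved in Section 4, and the theorems are proved in Section 5. Section 6 records what remains open.

\section{Preliminaries}

Let $W$ be a one-dimensional Brownian motion with augmented filtration $\{\cF_t\}$, where $\cF_t=\cF_0$ for $t<0$, and let $\E_t=\E[\,\cdot\,|\cF_t]$. Fix $0\le s<T$ and any $\delta>0$. Hilbert spaces are real and separable, and $^\top$ denotes both transposes and adjoints. For a symmetric matrix function, $N\gg0$ means that $N(t)\ge cI$ a.e.\ for some $c>0$.

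For a Hilbert space $\mathbb H$, let $L^2_{\cF_t}(\mathbb H)$ be the space of square integrable $\cF_t$-measurable variables. Let $L^2_\cF(\mathbb H)$ be the space of square integrable predictable processes on $[s,T]$, and $S^2(\mathbb H)$ that of continuous adapted processes with square integrable supremum. We use the martingale representation theorem in $\mathbb H$. We also use the fact that linear SDEs and BSDEs in $\mathbb H$, with uniformly bounded operator coefficients and square integrable data, are uniquely solvable in these spaces \cite{PP90,HP91}.

The state equation is
\begin{equation}\label{state}\left\{\begin{aligned}
-dY(t)&=\big[A(t)Y(t)+\bar A(t)Y(t-\delta)+B(t)Z(t)+\bar B(t)Z(t-\delta)\\
&\qquad+C(t)u(t)+\bar C(t)u(t-\delta)\big]dt-Z(t)dW(t),\quad t\in[s,T],\\
Y(T)&=\xi,\qquad (Y,Z,u)=(\varphi,\psi,\eta)\ \text{ on }[s-\delta,s),
\end{aligned}\right.\end{equation}
with $Y,Z$ in $\R^n$ and $u$ in $\R^d$. The cost is
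\begin{equation}\label{cost}\begin{aligned}
J=\E\Big\{&\ip{GY(s)+2g}{Y(s)}+\int_s^T\Big[\ip{QY}{Y}+\ip{RZ+2\rho}{Z}+\ip{Nu+2\nu}{u}\\
&+\ip{\bar Q(t)Y(t-\delta)}{Y(t-\delta)}+\ip{\bar R(t)Z(t-\delta)}{Z(t-\delta)}\\
&+\ip{\bar N(t)u(t-\delta)}{u(t-\delta)}\Big]dt\Big\}.
\end{aligned}\end{equation}
The cost in \cite{MS20} is the case $(g,\rho,\nu)=0$, up to a constant that depends only on $\varphi$. The following two assumptions are always in force.

\smallskip
\noindent\textbf{(A1)} The coefficients $A,\bar A,B,\bar B,C,\bar C$ and the symmetric weights $G,Q,\bar Q,R,\bar R,N,\bar N$ are deterministic, measurable and bounded.

\smallskip
\noindent\textbf{(A2)} The \emph{data} satisfy $\xi\in L^2_{\cF_T}(\R^n)$ and $(g,\rho,\nu)\in\cV:=L^2_{\cF_s}(\R^n)\times L^2_\cF(\R^n)\times L^2_\cF(\R^d)$, and $\varphi,\psi,\eta$ are square integrable adapted processes on $[s-\delta,s)$.

\smallskip
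Values of the coefficients and weights after $T$ do not enter the problem, and we set them to zero. Put
\[
\cQ(t)=Q(t)+\bar Q(t+\delta),\qquad \cR(t)=R(t)+\bar R(t+\delta),\qquad \cN(t)=N(t)+\bar N(t+\delta).
\]
The sign condition of \cite{MS20} is used only where it is stated:

\smallskip
\noindent\textbf{(A3)} $G\ge0$, $\cQ\ge0$, $\cR\ge0$ and $\cN\gg0$.

\smallskip
For a given control, \eqref{state} may have no solution or many. We therefore call a triple $(Y,Z,u)\in S^2(\R^n)\times L^2_\cF(\R^n)\times L^2_\cF(\R^d)$ \emph{admissible} if it satisfies \eqref{state}.

\smallskip
\noindent\textbf{Problem (D-BSLQ).} Given the data, find an admissible triple that minimizes $J$. The minimum is denoted by $V$.

\smallskip
When \eqref{state} is well posed, this is the usual minimization over $u$.

Let $\Phi$ be the fundamental matrix of the delay equation (see \cite{HVL93}). Thus $\Phi(t,r)=0$ for $t<r$, and
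\[
\Phi(t,r)=I-\int_r^t\big[A(\tau)\Phi(\tau,r)+\bar A(\tau)\Phi(\tau-\delta,r)\big]d\tau,\qquad s\le r\le t\le T.
\]
It is bounded, by Gronwall's inequality, but it may be singular. Let
\[
H=L^2([s,T];\R^n)\times\R^n,\qquad \bD(r)x=\big(\Phi(\cdot,r)x,\Phi(T,r)x\big)\in H,
\]
so that $\bD(r)=0$ for $r>T$. Suppose that $y$ vanishes before $t_0$ and that $dy=[-Ay-\bar Ay(\cdot-\delta)+f]dt+ZdW$ on $[t_0,T]$. The variation of constants formula, which is verified by substitution and Fubini's theorem, reads
\begin{equation}\label{voc}
(y(\cdot),y(T))=\bD(t_0)y(t_0)+\int_{t_0}^T\bD f\,dr+\int_{t_0}^T\bD Z\,dW.
\end{equation}
Applied to functions that are constant on $[r,T]$, it gives
\[
\Phi(t,r)=I-\int_r^t\big[\Phi(t,\tau)A(\tau)+\Phi(t,\tau+\delta)\bar A(\tau+\delta)\big]d\tau .
\]
Hence $\Phi(t,\cdot)$ is Lipschitz on $[s,t]$, uniformly in $t$, and $\bD$ is norm continuous on $[s,T]$. Define
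\begin{gather*}
\bB(t)=\bD(t)B(t)+\bD(t+\delta)\bar B(t+\delta),\qquad \bC(t)=\bD(t)C(t)+\bD(t+\delta)\bar C(t+\delta),\\
\bh=-\int_s^{s+\delta}\bD(r)\big[\bar A(r)\varphi(r-\delta)+\bar B(r)\psi(r-\delta)+\bar C(r)\eta(r-\delta)\big]dr.
\end{gather*}

\begin{mypro}\label{pro-lift}
Let $v=(x,Z,u)\in\cV$. Equation \eqref{state}, with $Y(s)=x$ in place of $Y(T)=\xi$, has a unique solution $Y\in S^2(\R^n)$. The $H$-valued process
\begin{equation}\label{lift}
\bY(t)=\bh+\bD(s)x-\int_s^t(\bB Z+\bC u)dr+\int_s^t\bD Z\,dW
\end{equation}
satisfies $\bY(T)=(Y(\cdot),Y(T))$ and $\bY(t)=(Y1_{[s,t)},0)+\widehat Y(t)$, where
\begin{equation}\label{hat}
\widehat Y(t)=\bD(t)Y(t)-\int_t^{t+\delta}\bD(r)\big[\bar A(r)Y(r-\delta)+\bar B(r)Z(r-\delta)+\bar C(r)u(r-\delta)\big]dr.
\end{equation}
\end{mypro}

\begin{proof}
The forward equation is solved on successive intervals of length $\delta$. Apply \eqref{voc} to $Y1_{[s,T]}$ and shift time by $\delta$ in the terms with $\bar B$ and $\bar C$. This gives the formula for $\bY(T)$. Next replace $(Z,u)$ by zero after $t$. This changes neither $\bY(t)$ nor $Y|_{[s,t]}$, and it makes $\bY(T)=\bY(t)$. Applying \eqref{voc} with $t_0=t$ to the new solution multiplied by $1_{[t,T]}$ gives the formula for $\bY(t)$.
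\end{proof}

On $H$ define
\[
\pi(f,e)=e,\qquad \bI(f,e)=(f,0),\qquad \bQ(f,e)=(\cQ f,0),\qquad \bU(f,e)=(\cQ f,e).
\]
Let $\cL v=\bY(T)-\bh$ and $\cT=\pi\cL$. These are bounded linear operators on $\cV$. Admissible triples correspond to the $v\in\cV$ with $\cT v=\xi-\pi\bh$, and
\begin{equation}\label{cost2}
J(v)=c_0+\E\Big\{\ip{Gx+2g}{x}+\int_s^T\big[\ip{\cR Z+2\rho}{Z}+\ip{\cN u+2\nu}{u}\big]dt+\ip{\bQ\bY(T)}{\bY(T)}\Big\},
\end{equation}
where
\[
c_0=\E\int_{s-\delta}^s\big[\ip{\bar Q(t+\delta)\varphi}{\varphi}+\ip{\bar R(t+\delta)\psi}{\psi}+\ip{\bar N(t+\delta)\eta}{\eta}\big]dt.
\]
Let $J_0$ be the quadratic form on $\cV$ obtained from \eqref{cost2} when all data vanish. If $\bp$ is a square integrable $H$-valued martingale with $d\bp=\bq\,dW$, It\^o's isometry gives
\begin{equation}\label{adjoint}
\cL^\top\bp(T)=\big(\bD(s)^\top\bp(s),\ \bD^\top\bq-\bB^\top\bp,\ -\bC^\top\bp\big).
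\end{equation}
We shall consider two properties, attainability and uniform convexity.

\smallskip
\noindent\textbf{(H1)} $\cT$ maps $\cV$ onto $L^2_{\cF_T}(\R^n)$. That is, every $\xi$ has an admissible triple.

\smallskip
\noindent\textbf{(H2)} There is $c>0$ such that $J_0(v)\ge c\|v\|^2$ for all $v\in\ker\cT$.

\begin{Remark}\label{rem-wp}
Suppose \eqref{state} is uniquely solvable for all $\xi$ and $u$. Then $v\mapsto(\cT v,u)$ is a bounded bijection, so its inverse is bounded. Thus (H1) holds, and (H2) is equivalent to the bound $J_0(v)\ge c\|u\|^2$ on $\ker\cT$ for some $c>0$. This bound follows from (A3).
\end{Remark}

The next lemma is classical; see \cite{Hes51,Bre74}. We include the proof because uniformity of the constants matters.

\begin{mylem}\label{lem-saddle}
Let $\mathsf A=\mathsf A^\top$ and $\mathsf T$ be Hilbert space operators of norm at most $k$. Assume that $\mathsf T\mathsf T^\top\ge cI$ and that $\ip{\mathsf Av}{v}\ge c|v|^2$ on $\ker\mathsf T$, with $c>0$. Then for some $\kappa\ge1$,
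\[
\ip{\mathsf Av}{v}+\kappa|\mathsf Tv|^2\ge\tfrac c2|v|^2\qquad\text{for all }v.
\]
The system $\mathsf Av+\mathsf T^\top\theta=a$, $\mathsf Tv=b$ has a unique solution, and $|v|+|\theta|\le k_1(|a|+|b|)$. The constants $\kappa,k_1$ depend only on $c,k$.
\end{mylem}

\begin{proof}
Write $v=v_0+v_1$ with $v_0\in\ker\mathsf T$ and $v_1\in(\ker\mathsf T)^\perp=\operatorname{ran}\mathsf T^\top$. Then $|\mathsf Tv|^2\ge c|v_1|^2$ and $\ip{\mathsf Av}{v}\ge\frac c2|v_0|^2-(k+2k^2/c)|v_1|^2$, which proves the inequality. In the system, the second equation determines $v_1$. The projection of the first equation on $\ker\mathsf T$ then determines $v_0$, and its other component determines $\theta$. Each step has a bound depending only on $c,k$.
\end{proof}

We end this section with the static problem behind the Riccati equation. Let $S$ be a symmetric $n\times n$ matrix, $D:\R^n\to H$ a linear map, and $\Sigma\ge0$ a bounded self-adjoint operator on $H$. For $(x,w)\in\R^n\times H$ put
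\[
y=Dx+\Sigma^{1/2}w,\qquad j(x,w)=\ip{Sx}{x}+|w|^2+\ip{\bQ y}{y}.
\]

\begin{mydef}
The triple $(S,D,\Sigma)$ is \emph{$c$-regular}, where $c>0$, if
\begin{description}
\item[(R1)] $\pi(DD^\top+\Sigma)\pi^\top\ge cI$;
\item[(R2)] $j(x,w)\ge c(|x|^2+|w|^2)$ whenever $\pi y=0$.
\end{description}
It is \emph{regular} if it is $c$-regular for some $c$.
\end{mydef}

\begin{mylem}\label{lem-static}
Let $(S,D,\Sigma)$ be $c$-regular, with all three norms at most $k$. The following holds with positive constants $k_1,c_1,r_0$ depending only on $c$, $k$ and $\|\bQ\|$.

\textup{(a)} The operator
\[
K(S,D,\Sigma)=\begin{pmatrix}S&D^\top\bU\\ D&-(\bI+\Sigma\bU)\end{pmatrix}
\]
on $\R^n\times H$ has an inverse of norm at most $k_1$. There are bounded operators $M=M^\top$, $F$ and $\Pi=\Pi^\top$ such that $(x,m)=K^{-1}(a,\gamma)$ satisfies
\begin{equation}\label{blocks}
x=Ma+F\gamma,\qquad \bU m=F^\top a-\Pi\gamma .
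\end{equation}
The $n\times n$ matrix $M=M(S,D,\Sigma)$ satisfies $0\le M\le c^{-1}I$ and
\begin{equation}\label{var}
\ip{Ma}{a}=\max\{2\ip{a}{x}-j(x,w):\ \pi y=0\}.
\end{equation}

\textup{(b)} If $\Sigma'\ge0$ and $\|\Sigma'-\Sigma\|\le r_0$, then $(S,D,\Sigma')$ is $c_1$-regular. On this set of operators, $\Sigma'\mapsto M(S,D,\Sigma')$ is $k_1$-Lipschitz.
\end{mylem}

\begin{proof}
(a) Suppose $K(x,m)=(a,\gamma)$, and put $w=-\Sigma^{1/2}\bU m$ and $\theta=\pi m$. The second row says that $y-\gamma=\bI m$. Hence $\bU m=\bQ(y-\gamma)+\pi^\top\theta$, and
\[
Sx+D^\top[\bQ(y-\gamma)+\pi^\top\theta]=a,\qquad w+\Sigma^{1/2}[\bQ(y-\gamma)+\pi^\top\theta]=0,\qquad \pi y=\pi\gamma.
\]
Conversely, a solution $(x,w,\theta)$ of this system gives $K(x,m)=(a,\gamma)$ with $m=\bI(y-\gamma)+\pi^\top\theta$. The system is that of Lemma \ref{lem-saddle}, where $\mathsf A$ is the operator of $j$ and $\mathsf T(x,w)=\pi y$. This proves the assertion about $K^{-1}$.

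If also $K(x',m')=(a',\gamma')$, then
\[
\ip{a}{x'}+\ip{\gamma}{\bU m'}=\ip{Sx}{x'}+\ip{\bU m}{Dx'}+\ip{Dx}{\bU m'}-\ip{\bQ m}{m'}-\ip{\Sigma\bU m}{\bU m'}.
\]
The right side is symmetric in the two solutions. So $(a,\gamma)\mapsto(x,\bU m)$ is self-adjoint, which is \eqref{blocks}. For $\gamma=0$, the system above is the Lagrange system of the strictly concave problem \eqref{var}. Its solution satisfies $j(x,w)=\ip{a}{x}=\ip{Ma}{a}$. This proves \eqref{var}, and the bounds on $M$ follow from \eqref{var} and (R2).

(b) Lemma \ref{lem-saddle} gives $j(x,w)+\kappa|\pi y|^2\ge\frac c2(|x|^2+|w|^2)$ for all $(x,w)$. Recall that $\|\Sigma'^{1/2}-\Sigma^{1/2}\|\le\|\Sigma'-\Sigma\|^{1/2}$. Hence, for small $r_0$, this inequality and (R1) hold for $\Sigma'$ with constant $c/4$. The Lipschitz bound follows from (a) and the identity $K_1^{-1}-K_2^{-1}=K_1^{-1}(K_2-K_1)K_2^{-1}$.
\end{proof}

\section{Solvability and Representations of Optimal Control and Value Function}

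We first list the equations that describe the solution. When $\cN\gg0$, consider the Riccati equation
\begin{equation}\label{ric}\left\{\begin{aligned}
\dot\Sigma(t)&=-\bB(t)M\big(\cR(t),\bD(t),\Sigma(t)\big)\bB(t)^\top-\bC(t)\cN(t)^{-1}\bC(t)^\top,\\
\Sigma(T)&=0.
\end{aligned}\right.\end{equation}
A \emph{regular solution on $[\tau,T]$} is a norm continuous family of nonnegative operators on $H$ with two properties. For some $c>0$, the triple $(\cR(t),\bD(t),\Sigma(t))$ is $c$-regular for a.e.\ $t\in[\tau,T]$. Moreover, \eqref{ric} holds in integrated form, with a Bochner integral in the operator norm.

Let $\Sigma$ be a regular solution on $[s,T]$, and suppose that $(G,\bD(s),\Sigma(s))$ is regular. Write $K(t),M(t),F(t),\Pi(t)$ for the operators of Lemma \ref{lem-static} attached to $(\cR(t),\bD(t),\Sigma(t))$. They are essentially bounded in $t$. Write $K_0,M_0,F_0,\Pi_0$ for those attached to $(G,\bD(s),\Sigma(s))$. The linear BSDE
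\begin{equation}\label{bsde}
-d\Lambda=\big[\bB(F\Gamma-M\rho)-\bC\cN^{-1}\nu\big]dt-\Gamma\,dW,\qquad \Lambda(T)=\pi^\top\xi,
\end{equation}
has a unique solution $(\Lambda,\Gamma)\in S^2(H)\times L^2_\cF(H)$. Put $\gamma_0=\Lambda(s)-\bh$.

The operator $\Sigma(t)$ is an integral of finite rank operators, so it is compact. Hence $\cE(t)=\bI+\Sigma(t)\bU$ is a compact perturbation of the identity and has a bounded Moore--Penrose inverse $\cE(t)^\dagger$. Put $P(t)=\bU\cE(t)^\dagger$.

\begin{mythm}\label{thm1}
Let \textup{(A1)} hold and let $\delta>0$ be arbitrary. The following statements are equivalent.
\begin{description}
\item[(i)] Problem (D-BSLQ) has an optimal triple for all data $(\xi,\varphi,\psi,\eta,g,\rho,\nu)$ satisfying \textup{(A2)}.
\item[(ii)] \textup{(H1)} and \textup{(H2)} hold.
\item[(iii)] $\cN\gg0$, equation \eqref{ric} has a regular solution $\Sigma$ on $[s,T]$, and $(G,\bD(s),\Sigma(s))$ is regular.
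\end{description}
In this case the regular solution and the optimal triple $(Y^*,Z^*,u^*)$ are unique. With $\widehat Y^*$ defined by \eqref{hat},
\begin{equation}\label{feedback}\left\{\begin{aligned}
u^*&=\cN^{-1}\big[\bC^\top P(\widehat Y^*-\Lambda)-\nu\big],\\
Z^*&=M\big[\bB^\top P(\widehat Y^*-\Lambda)-\rho\big]+F\Gamma,\qquad Y^*(s)=F_0\gamma_0-M_0g.
\end{aligned}\right.\end{equation}
Conversely, $(Y^*(s),Z^*,u^*)$ is the only element of $\cV$ whose forward trajectory satisfies \eqref{feedback}. The optimal cost is
\begin{equation}\label{value}\begin{aligned}
V=c_0+\E\Big\{&\ip{\Pi_0\gamma_0}{\gamma_0}+2\ip{g}{F_0\gamma_0}-\ip{M_0g}{g}\\
&+\int_s^T\big[\ip{\Pi\Gamma}{\Gamma}+2\ip{\rho}{F\Gamma}-\ip{M\rho}{\rho}-\ip{\cN^{-1}\nu}{\nu}\big]dt\Big\}.
\end{aligned}\end{equation}
\end{mythm}

\begin{Remark}
Define the deterministic $d\times n$ matrices $\Theta(t,r)=\cN(t)^{-1}\bC(t)^\top P(t)\bD(r)$. Then
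\[\begin{aligned}
u^*(t)={}&\Theta(t,t)Y^*(t)-\int_t^{t+\delta}\Theta(t,r)\big[\bar A(r)Y^*(r-\delta)+\bar B(r)Z^*(r-\delta)+\bar C(r)u^*(r-\delta)\big]dr\\
&-\cN(t)^{-1}\big[\bC(t)^\top P(t)\Lambda(t)+\nu(t)\big].
\end{aligned}\]
Only the trajectory on $[t-\delta,t]$ appears, and the last term is computed from the data alone. The proof shows that $[s,T)$ is a union of at most $n+1$ intervals $[t_i,t_{i+1})$ on which $P$ is continuous. At their right endpoints $P$ may blow up, as is usual under an exact terminal constraint.
\end{Remark}

A second representation, with bounded coefficients throughout, comes from the stochastic Hamiltonian system. This system consists of \eqref{state} and
\begin{equation}\label{ham}\left\{\begin{aligned}
&dX=\big\{A^\top X+\E_t[(\bar A^\top X)(t+\delta)]-\cQ Y\big\}dt\\
&\qquad\quad+\big\{B^\top X+\E_t[(\bar B^\top X)(t+\delta)]-\cR Z-\rho\big\}dW,\\
&X(s)=-GY(s)-g,\qquad X=0\ \text{ on }(T,T+\delta],\\
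&\cN u+\nu=C^\top X+\E_t[(\bar C^\top X)(t+\delta)].
\end{aligned}\right.\end{equation}
For $(g,\rho,\nu)=0$ it is the system \cite[(3.9)--(3.10)]{MS20}, whose adjoint process is $2X$.

\begin{mythm}\label{thm2}
Under the equivalent conditions of Theorem \ref{thm1}, the system \eqref{state}, \eqref{ham} has exactly one solution with $(Y,Z,u)$ admissible and $X\in S^2(\R^n)$. It consists of the optimal triple and $X=\bD^\top\bp$, where $\bp$ solves the linear SDE
\begin{equation}\label{sde}
d\bp=\big[F^\top(\bB^\top\bp-\rho)-\Pi\Gamma\big]dW,\qquad \bp(s)=-F_0^\top g-\Pi_0\gamma_0 .
\end{equation}
Moreover,
\begin{equation}\label{open}
u^*=\cN^{-1}(\bC^\top\bp-\nu),\qquad Z^*=M(\bB^\top\bp-\rho)+F\Gamma .
\end{equation}
\end{mythm}

For nonnegative weights the conditions can be tested with matrices. Put $D_T=\pi\bD=\Phi(T,\cdot)$, $B_T=\pi\bB$, $C_T=\pi\bC$, and
\[
O(t)=\bD(t)^\top\bU\bD(t)=\Phi(T,t)^\top\Phi(T,t)+\int_t^T\Phi(r,t)^\top\cQ(r)\Phi(r,t)\,dr .
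\]

\begin{mythm}\label{thm3}
Let \textup{(A1)} hold.

\textup{(a)} Property \textup{(H1)} holds if and only if the $n\times n$ equation
\begin{equation}\label{small}
\dot\sigma=-B_T\big[I-D_T^\top(\sigma+D_TD_T^\top)^{-1}D_T\big]B_T^\top-C_TC_T^\top,\qquad\sigma(T)=0,
\end{equation}
has a solution with $\sigma\ge0$ and $\sigma+D_TD_T^\top>0$ on $[s,T]$. A sufficient condition is
\begin{equation}\label{gram}
D_T(t)D_T(t)^\top+\int_t^TC_TC_T^\top dr>0\qquad\text{for all }t\in[s,T].
\end{equation}
This condition is also necessary if $n=1$ or $B=\bar B=0$.

\textup{(b)} Under \textup{(A3)}, statements \textup{(i)--(iii)} hold if and only if \textup{(H1)} holds and
\begin{equation}\label{obs}
G+O(s)>0,\qquad \cR+O\gg0 .
\end{equation}

\textup{(c)} Under \textup{(A3)}, statements \textup{(i)--(iii)} hold in each of the following cases:
\begin{itemize}
\item $\delta(\|A\|_\infty+\mathrm e\|\bar A\|_\infty)\le1$, where the norms are operator norms;
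\item $\bar A=0$, with any $\delta$;
\item $\cQ>0$ a.e.\ and $(A,C)$ is a constant pair satisfying Kalman's rank condition, with any $\delta$.
\end{itemize}
\end{mythm}

\begin{Remark}\label{rem-Q0}
If $\cQ=0$, then $\bU m=\pi^\top\theta$ with $\theta=\pi m$, and \eqref{blocks} is computed from
\[
\begin{pmatrix}S&(\pi D)^\top\\ \pi D&-\pi\Sigma\pi^\top\end{pmatrix}\begin{pmatrix}x\\ \theta\end{pmatrix}=\begin{pmatrix}a\\ \pi\gamma\end{pmatrix}.
\]
Thus \eqref{ric}, \eqref{bsde} and \eqref{sde} reduce to finite-dimensional equations without delay for $\pi\Sigma\pi^\top$, $(\pi\Lambda,\pi\Gamma)$ and $\pi\bp$.
\end{Remark}

\begin{Remark}\label{rem-ill}
Take $n=d=1$, $s=0$, $\delta=1$, $T=2$, $\bar A=2$ and $C=Q=N=1$. Let all other coefficients, weights and initial paths vanish. Then $\Phi(2,t)=1-2(1-t)^+$. For $u=0$ and $\xi=W(2)$, formula \eqref{lift} forces $\Phi(2,t)Z(t)=1$ a.e. Such a $Z$ is not square integrable near $t=1/2$, so the state equation is ill posed. By Theorem \ref{thm3}(c), the control problem is nevertheless uniquely solvable for all data.
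\end{Remark}

\begin{Remark}\label{rem-cost}
The cost formula \cite[(3.8)]{MS20} can fail under the hypotheses of that paper. Take $n=d=1$, $s=0$, $\delta<T$, $\bar C=1_{(\delta,T)}$, $R=N=\frac12$ and $\xi=W(T)$, with everything else zero. The identity \cite[(3.5)]{MS20} holds trivially. With $\ell(t)=(T-\delta-t)^+$, Remark \ref{rem-Q0} gives
\[
\pi\Sigma\pi^\top=2\ell,\qquad Z^*=\frac1{1+\ell},\qquad V=\frac12\int_0^T\frac{dt}{1+\ell}.
\]
The Riccati solution of \cite{MS20} is $\ell_1(t)=T-\max(t,\delta)$. The system \cite[(3.3)]{MS20} is solved by the triple $\big(\bar X,\ \ell_1\bar X-Y^*,\ -(1+\ell_1)Z^*\big)$, where $\bar X(t)=-\int_0^tZ^*dW$. Hence \cite[(3.8)]{MS20} gives $\frac12\int_0^T(1+\ell_1)(1+\ell)^{-2}dt$. This exceeds $V$, because $\ell_1>\ell$ on $(0,T)$.
\end{Remark}

\section{Unique Solvability of the Riccati Equation}

We prove uniqueness first, and then existence under (H1) and (H2).

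\begin{mypro}\label{pro-unique}
If $\cN\gg0$, equation \eqref{ric} has at most one regular solution on $[\tau,T]$.
\end{mypro}

\begin{proof}
For two regular solutions, the inverses $K_1(t)^{-1}$ and $K_2(t)^{-1}$ are essentially bounded by Lemma \ref{lem-static}. The resolvent identity gives $\|M_1(t)-M_2(t)\|\le k\|\Sigma_1(t)-\Sigma_2(t)\|$ a.e., for some $k$. Gronwall's inequality yields $\Sigma_1=\Sigma_2$.
\end{proof}

Assume (H1) and (H2) for the rest of this section. By the open mapping theorem, $\cT\cT^\top$ is uniformly positive. Lemma \ref{lem-saddle} then provides $\varepsilon>0$ and $\kappa\ge1$ with
\begin{equation}\label{coercive}
J_0(v)+\kappa\|\cT v\|^2\ge\varepsilon\|v\|^2,\qquad \|\cT^\top\theta\|^2\ge\varepsilon\|\theta\|^2
\end{equation}
for all $v\in\cV$ and $\theta\in L^2_{\cF_T}(\R^n)$. Put $\bQ_\kappa=\bQ+\kappa\pi^\top\pi$. Below, $k$ denotes positive constants depending only on $\varepsilon,\kappa,s,T,\delta$, the coefficients and the weights.

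Take $v=(0,0,h^{-1/2}e1_{[t-h,t)})$ in \eqref{coercive}, where $e\in\R^d$. Then $\|\cL v\|\le k|e|h^{1/2}$. Letting $h\downarrow0$ at Lebesgue points gives $\cN\ge\varepsilon I$ a.e. In particular, \eqref{ric} is meaningful.

The next lemma builds test controls from a solution on a subinterval.

\begin{mylem}\label{lem-test}
Let $\Sigma$ be a regular solution on $[\tau,T]$, and let $p\in H$. On $[\tau,T]$ define
\[
d\bp=F^\top\bB^\top\bp\,dW,\quad \bp(\tau)=p,\qquad (Z,\mu)=K^{-1}(\bB^\top\bp,0),\qquad u=\cN^{-1}\bC^\top\bp .
\]
Extend $Z,u$ by zero before $\tau$, and put $v_p=(0,Z,u)$ and $\chi=\int_\tau^T\mu\,dW$. These objects are independent of $\cF_\tau$, and
\begin{gather}
\bp(T)=p+\bU\chi,\qquad \cL v_p=-\Sigma(\tau)p+\bI\chi,\label{test1}\\
\E\int_\tau^T\big[\ip{\cR Z}{Z}+\ip{\cN u}{u}\big]dt+\E\ip{\bQ\chi}{\chi}=\ip{\Sigma(\tau)p}{p}.\label{test2}
\end{gather}
On $[\tau,T]$, the last two components of $\cL^\top\bp(T)$ are $-\cR Z$ and $-\cN u$.
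\end{mylem}

\begin{proof}
The SDE has deterministic coefficients and a deterministic initial value, which gives the independence. By \eqref{blocks}, $d\bp=\bU\mu\,dW$. The two rows of $K$ read
\[
\cR Z+\bD^\top\bU\mu=\bB^\top\bp,\qquad \Sigma\bU\mu=\bD Z-\bI\mu .
\]
The first row and \eqref{adjoint} prove the last assertion. The second row, \eqref{ric} and $Z=M\bB^\top\bp$ give
\[
d(\Sigma\bp)=-(\bB Z+\bC u)dt+(\bD Z-\bI\mu)dW.
\]
Integration yields \eqref{test1}. Finally,
\[
-\E\int_\tau^T\big[\ip{\cR Z}{Z}+\ip{\cN u}{u}\big]dt=\E\ip{\bp(T)}{\cL v_p}=-\ip{\Sigma(\tau)p}{p}+\E\ip{\bQ\chi}{\chi},
\]
because $\E\chi=0$. This is \eqref{test2}.
\end{proof}

In the following estimate we allow $\tau=T$, with $\Sigma(T)=0$.

\begin{mylem}\label{lem-apriori}
There is $c>0$ such that, for every $\tau\in[s,T]$ and every regular solution on $[\tau,T]$, the following holds.

\textup{(a)} The triple $(S,D,\Sigma(\tau))$ satisfies \textup{(R2)} with constant $c$ if $(S,D)=(G,\bD(s))$, or if $(S,D)=(\cR(t),\bD(t))$ for a Lebesgue point $t\in(s,\tau]$ of $\cR$.

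\textup{(b)} $\|\Sigma(\tau)\|\le1/c$.

\textup{(c)} $\pi\big(\bD(\tau)\bD(\tau)^\top+\Sigma(\tau)\big)\pi^\top\ge cI$.
\end{mylem}

\begin{proof}
By \eqref{test1}, $\bI\chi=\cL v_p-\E\cL v_p$. Since $\bQ=\bI\bQ\bI$, this and \eqref{test2} give
\begin{equation}\label{upper}
\E|\bI\chi|^2\le k\|v_p\|^2,\qquad \ip{\Sigma(\tau)p}{p}\le k\|v_p\|^2 .
\end{equation}

(a) Fix $x\in\R^n$ and $p\in H$, and put $y=Dx-\Sigma(\tau)p$. We claim that
\begin{equation}\label{key}
\ip{Sx}{x}+\ip{\Sigma(\tau)p}{p}+\ip{\bQ_\kappa y}{y}\ge\varepsilon\big(|x|^2+\|v_p\|^2\big).
\end{equation}
For $(S,D)=(G,\bD(s))$, take $v=(x,0,0)+v_p$. Then $\cL v=y+\bI\chi$, and
\[
\E\ip{\bQ_\kappa(y+\bI\chi)}{y+\bI\chi}=\ip{\bQ_\kappa y}{y}+\E\ip{\bQ\chi}{\chi}.
\]
So \eqref{key} follows from \eqref{coercive} and \eqref{test2}. For $(S,D)=(\cR(t),\bD(t))$, take
\[
\beta_h=h^{-1/2}\big(W(t)-W(t-h)\big),\qquad v^h=(0,h^{-1/2}x1_{[t-h,t)},0)+\beta_hv_p .
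\]
The variable $\beta_h$ is $\cF_\tau$-measurable, hence independent of $v_p$ and $\chi$, and $\E\beta_h^2=1$. Thus $\|v^h\|^2=|x|^2+\|v_p\|^2$. Since $\bD$ is continuous and $\bB$ is bounded, $\cL v^h-\beta_h(y+\bI\chi)\to0$ in $L^2_{\cF_T}(H)$ as $h\downarrow0$. Also $h^{-1}\int_{t-h}^t\cR\,dr\to\cR(t)$. Passing to the limit in \eqref{coercive} and using \eqref{test2} gives \eqref{key} again.

Put $w=-\Sigma(\tau)^{1/2}p$. By \eqref{upper} and \eqref{key},
\[
j(x,w)+\kappa|\pi y|^2\ge k^{-1}(|x|^2+|w|^2),
\]
where we may take $k\ge1$. By continuity this holds for all $w$ in the closure of the range of $\Sigma(\tau)^{1/2}$. A component $w_0\in\ker\Sigma(\tau)$ leaves $y$ unchanged and adds $|w_0|^2$ to $j$. The inequality therefore holds for all $w\in H$, which proves (a).

(b) For a.e.\ $t\in[\tau,T]$, apply (a) to the restriction of $\Sigma$ to $[t,T]$. Together with \eqref{var}, it gives $0\le M(t)\le kI$. Now integrate \eqref{ric}.

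(c) By \eqref{key} with $x=0$, and by (b),
\begin{equation}\label{lower}
\|v_p\|^2\le k\ip{\Sigma(\tau)p}{p}.
\end{equation}
Take $p=\pi^\top e$ with $e\in\R^n$, and put $\theta=e+\pi\chi$. Then $\pi^\top\theta=\bp(T)-\bQ\chi$ and $\E|\theta|^2\ge|e|^2$.

Let $\beta=1$ if $\tau=s$. Otherwise let $\beta=\beta_h$ with $t=\tau$. In the latter case the martingale $\E_r[\beta\bp(T)]$ vanishes for $r\le\tau-h$. It equals $h^{-1/2}(W(r)-W(\tau-h))p$ on $[\tau-h,\tau]$, and $\beta\bp(r)$ on $[\tau,T]$. Note that $\E\int_{\tau-h}^\tau h^{-1}|W(r)-W(\tau-h)|^2dr=h/2$. In both cases, \eqref{adjoint} and Lemma \ref{lem-test} give
\[
\|\cL^\top(\beta\bp(T))\|^2=|\bD(\tau)^\top p|^2+\E\int_\tau^T\big(|\cR Z|^2+|\cN u|^2\big)dr+o(1)
\]
as $h\downarrow0$. Now $\cT^\top(\beta\theta)=\cL^\top(\beta\bp(T))-\cL^\top(\beta\bQ\chi)$, and the last term has norm at most $k\|v_p\|$ by \eqref{upper}. The second inequality in \eqref{coercive}, followed by \eqref{lower}, yields
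\[
\varepsilon|e|^2\le 2|\bD(\tau)^\top p|^2+k\|v_p\|^2\le k\big(|\bD(\tau)^\top p|^2+\ip{\Sigma(\tau)p}{p}\big).
\]
This is (c).
\end{proof}

\begin{mypro}\label{pro-exist}
Properties \textup{(H1)} and \textup{(H2)} imply statement \textup{(iii)} of Theorem \ref{thm1}.
\end{mypro}

\begin{proof}
We have seen that $\cN\gg0$. Suppose that a regular solution is given on $[\tau,T]$, where $s<\tau\le T$. By Lemma \ref{lem-apriori} and the uniform continuity of $\bD$, there is $h_0>0$, independent of $\tau$, such that $(\cR(t),\bD(t),\Sigma(\tau))$ is $(c/2)$-regular for a.e.\ $t\in[\max(s,\tau-h_0),\tau]$. The norms of these triples are bounded independently of $\tau$.

For such $t$, Lemma \ref{lem-static} shows that $M(\cR(t),\bD(t),\cdot)$ is nonnegative, bounded and Lipschitz on the closed set
\[
\mathcal O=\{\Sigma'\ge0:\ \|\Sigma'-\Sigma(\tau)\|\le r_0\},
\]
and that the corresponding triples are $c_1$-regular. None of the constants depends on $t$ or $\tau$. Consider the map
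\[
\Sigma'(\cdot)\longmapsto\Sigma(\tau)+\int_\cdot^\tau\big[\bB M(\cR,\bD,\Sigma')\bB^\top+\bC\cN^{-1}\bC^\top\big]dr .
\]
For some $h_1\in(0,h_0]$, independent of $\tau$, it is a contraction of $C([\max(s,\tau-h_1),\tau];\mathcal O)$ into itself. Its fixed point extends the regular solution. Starting from $\tau=T$, we reach $s$ in finitely many steps. Lemma \ref{lem-apriori} with $\tau=s$ shows that $(G,\bD(s),\Sigma(s))$ is regular.
\end{proof}

\section{Proofs of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}

We first show that (iii) makes the cost convex on the admissible triples. We then construct a stationary point and compute its cost.

\begin{mypro}\label{pro-convex}
If \textup{(iii)} holds, then $J_0(v)\ge0$ for all $v\in\ker\cT$.
\end{mypro}

\begin{proof}
The matrix $M(t)$ may be singular, so we replace it by an invertible supersolution. For $\lambda,\alpha>0$ put
\[
\widetilde M(t)=M(t)+\lambda\mathrm e^{\alpha(T-t)}I,\qquad \widetilde\Sigma(t)=\int_t^T\big(\bB\widetilde M\bB^\top+\bC\cN^{-1}\bC^\top\big)dr .
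\]
Then $\|\widetilde\Sigma(t)-\Sigma(t)\|\le\lambda\alpha^{-1}\|\bB\|_\infty^2\mathrm e^{\alpha(T-t)}$. Choose $\alpha>k_1\|\bB\|_\infty^2$, with $k_1$ from Lemma \ref{lem-static}(b), and then choose $\lambda$ small. The triples $(G,\bD(s),\widetilde\Sigma(s))$ and, for a.e.\ $r$, $(\cR(r),\bD(r),\widetilde\Sigma(r))$ are then regular, and
\[
M\big(\cR(r),\bD(r),\widetilde\Sigma(r)\big)\le\widetilde M(r).
\]
Take $a=\widetilde M(r)^{-1}x$ in \eqref{var}. The form $j$ of the triple $(\cR(r),\bD(r),\widetilde\Sigma(r))$ therefore satisfies
\begin{equation}\label{super}
j(x,w)\ge\ip{\widetilde M(r)^{-1}x}{x}\qquad\text{whenever }\pi y=0 .
\end{equation}

For deterministic $f=(f_1,f_2)\in L^2([s,T];\R^n\times\R^d)$ put
\[
\mathsf Sf=-\int_s^T(\bB f_1+\bC f_2)dt,\qquad \mathsf e(f)=\int_s^T\big[\ip{\widetilde M^{-1}f_1}{f_1}+\ip{\cN f_2}{f_2}\big]dt .
\]
Equip the functions supported in $[r,T]$ with the Hilbert norm $\mathsf e^{1/2}$. The restriction $\mathsf S_r$ of $\mathsf S$ to this space satisfies $\mathsf S_r\mathsf S_r^\top=\widetilde\Sigma(r)$. By the polar decomposition, for each such $f$ there is $w\in H$ with
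\begin{equation}\label{polar}
\mathsf Sf=\widetilde\Sigma(r)^{1/2}w,\qquad |w|^2\le\mathsf e(f).
\end{equation}

Let $v=(x,Z,u)\in\ker\cT$. Regard the path $\zeta=(Z(\cdot),u(\cdot))$ as a random element of $L^2([s,T];\R^n\times\R^d)$, and write
\[
\zeta=\bar\zeta+\int_s^T\zeta_r\,dW(r),\qquad\bar\zeta=\E_s\zeta .
\]
For each rational $t$, the variable $\zeta1_{[s,t]}$ is $\cF_t$-measurable. Hence $\zeta_r$ is supported in $[r,T]$ for a.e.\ $(r,\omega)$. We have
\[
\cL v=\bar y+\int_s^Ty_r\,dW(r),\qquad \bar y=\bD(s)x+\mathsf S\bar\zeta,\qquad y_r=\bD(r)Z(r)+\mathsf S\zeta_r .
\]
Since $\cT v=0$, both $\pi\bar y$ and $\pi y_r$ vanish. By \eqref{polar}, property (R2) for $(G,\bD(s),\widetilde\Sigma(s))$, and \eqref{super},
\begin{align*}
\ip{Gx}{x}+\mathsf e(\bar\zeta)+\ip{\bQ\bar y}{\bar y}&\ge0,\\
\ip{\cR(r)Z(r)}{Z(r)}+\mathsf e(\zeta_r)+\ip{\bQ y_r}{y_r}&\ge\ip{\widetilde M(r)^{-1}Z(r)}{Z(r)} .
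\end{align*}
Integrate the second inequality in $r$, add the first, and take expectations. By It\^o's isometry the terms with $\mathsf e$ sum to $\E\,\mathsf e(\zeta)$, and those with $\bQ$ sum to $\E\ip{\bQ\cL v}{\cL v}$. Thus
\[
J_0(v)+\E\int_s^T\ip{\widetilde M^{-1}Z}{Z}dr\ge\E\int_s^T\ip{\widetilde M^{-1}Z}{Z}dr .
\]
The integral is finite because $\widetilde M\ge\lambda I$, so it can be cancelled.
\end{proof}

Call an admissible $v=(x,Z,u)$ \emph{stationary with multiplier} $\theta\in L^2_{\cF_T}(\R^n)$ if
\begin{equation}\label{stat}
(Gx+g,\ \cR Z+\rho,\ \cN u+\nu)+\cL^\top\big(\bQ\bY(T)+\pi^\top\theta\big)=0 .
\end{equation}
For such $v$, expanding \eqref{cost2} gives
\begin{equation}\label{expand}
J(v+v')=J(v)+J_0(v')\qquad\text{for all }v'\in\ker\cT .
\end{equation}

\begin{mypro}\label{pro-stat}
Let \textup{(iii)} hold, and let $\bp$ solve \eqref{sde}. Define $Z^*,u^*$ by \eqref{open}, and put $x^*=F_0\gamma_0-M_0g$. Then $v^*=(x^*,Z^*,u^*)$ is admissible and stationary with multiplier $\theta=\pi\bp(T)$, and $\bp(T)=\bQ\bY^*(T)+\pi^\top\theta$. Its cost is the right side of \eqref{value}. Moreover, there is an $H$-valued martingale $\bfm$ with
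\begin{equation}\label{decouple}
\bp=\bU\bfm,\qquad \bY^*=\cE\bfm+\Lambda .
\end{equation}
\end{mypro}

\begin{proof}
By \eqref{blocks}, we can write
\[
(x^*,m_0)=K_0^{-1}(-g,\gamma_0),\qquad (Z^*,\mu)=K^{-1}(\bB^\top\bp-\rho,\Gamma).
\]
Put $\bfm(t)=m_0+\int_s^t\mu\,dW$. Then \eqref{blocks} and \eqref{sde} give $\bp=\bU\bfm$.

By the second rows of $K_0$ and $K$, the process $\cE\bfm+\Lambda$ has initial value $\bD(s)x^*+\bh$ and diffusion coefficient $\bD Z^*$. Its drift is
\[
\dot\Sigma\bp-\bB(F\Gamma-M\rho)+\bC\cN^{-1}\nu=-\bB Z^*-\bC u^* .
\]
Comparison with \eqref{lift} proves \eqref{decouple}. At time $T$ it reads $\bY^*(T)=\bI\bfm(T)+\pi^\top\xi$. Hence $Y^*(T)=\xi$ and $\bp(T)=\bQ\bY^*(T)+\pi^\top\theta$. The first rows of $K_0$ and $K$, the definition of $u^*$, and \eqref{adjoint} now give \eqref{stat}.

Pair \eqref{stat} with $v^*$, and use $\ip{\bp(T)}{\bY^*(T)}=\ip{\bQ\bY^*(T)}{\bY^*(T)}+\ip{\bp(T)}{\Lambda(T)}$. This gives
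\[
J(v^*)-c_0=\E\Big\{\ip{g}{x^*}+\int_s^T\big[\ip{\rho}{Z^*}+\ip{\nu}{u^*}\big]dt-\ip{\bp(T)}{\Lambda(T)-\bh}\Big\}.
\]
Since $\bh$ is $\cF_s$-measurable, It\^o's formula with \eqref{bsde} and \eqref{sde} yields
\[\begin{aligned}
\E\ip{\bp(T)}{\Lambda(T)-\bh}=\E\Big\{\ip{\bp(s)}{\gamma_0}+\int_s^T\big[&\ip{\bB^\top\bp}{M\rho}+\ip{\bC^\top\bp}{\cN^{-1}\nu}\\
&-\ip{\rho}{F\Gamma}-\ip{\Pi\Gamma}{\Gamma}\big]dt\Big\}.
\end{aligned}\]
Substitute the formulas for $x^*$, $Z^*$, $u^*$ and $\bp(s)$. The terms containing $\bp$ cancel, and the right side of \eqref{value} remains.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Proposition \ref{pro-exist} shows that (ii) implies (iii). If (iii) holds, then $v^*$ is optimal by Propositions \ref{pro-convex} and \ref{pro-stat} and by \eqref{expand}. So (iii) implies (i).

Assume (i). Then every $\xi$ has an admissible triple, which is (H1). Let $\xi,\varphi,\psi,\eta$ vanish. The problem is then to minimize $J_0(v)+2\ip{(g,\rho,\nu)}{v}$ over $\ker\cT$. Let $\mathsf J$ be the bounded self-adjoint operator on $\ker\cT$ that represents $J_0$. A minimizer exists for every linear term, so $\mathsf J$ is nonnegative and onto. Being self-adjoint, it is also injective, and so has a bounded inverse. This gives (H2), and the three statements are equivalent.

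Uniqueness of $\Sigma$ is Proposition \ref{pro-unique}. Uniqueness of the optimal triple follows from (H2) and \eqref{expand}, and \eqref{value} follows from Proposition \ref{pro-stat}. It remains to treat the feedback.

\emph{Step 1: the kernel of $\cE$.} Let $\mathcal K(t)=\ker(\pi\Sigma(t)\pi^\top)=\ker(\Sigma(t)\pi^\top)$. We claim that $\ker\cE(t)=\pi^\top\mathcal K(t)$ for every $t$. The inclusion $\supset$ is immediate. Conversely, let $\cE(t)m=0$ and put $w=-\Sigma(t)^{1/2}\bU m$. Then $y=\Sigma(t)^{1/2}w=\bI m$ satisfies $\pi y=0$, and
\[
|w|^2+\ip{\bQ y}{y}=\ip{\bU m}{\cE(t)m}=0 .
\]
Lemma \ref{lem-apriori}(a), with $\tau=t$ and $x=0$, gives $w=0$. Hence $\bI m=0$ and $\Sigma(t)\pi^\top\pi m=0$, as claimed.

\emph{Step 2: continuity of $P$.} Since $\Sigma$ is continuous and nonincreasing, the subspaces $\mathcal K(t)$ increase with $t$, and $\mathcal K(t)=\bigcap_{t'>t}\mathcal K(t')$ for $t<T$. So $[s,T)$ splits into at most $n+1$ intervals $[t_i,t_{i+1})$ on which $\mathcal K$ is constant. Let $\mathsf P_i$ be the orthogonal projection on $\pi^\top\mathcal K(t_i)$. On $[t_i,t_{i+1})$ we have $\cE^\dagger=(\cE^\top\cE+\mathsf P_i)^{-1}\cE^\top$, so $P$ is continuous there. For $e\in\mathcal K(t_i)$, the integrated form of \eqref{ric} gives
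\begin{equation}\label{kill}
M\bB^\top\pi^\top e=0,\qquad\bC^\top\pi^\top e=0\qquad\text{a.e.\ on }[t_i,T].
\end{equation}

\emph{Step 3: the feedback law.} Fix $t$ and put $z=(Y^*1_{[s,t)},0)$. For all $r\ge t$ we have $\bD(r)^\top\bU z=0$, and hence $\bB(r)^\top\bU z=0$ and $\bC(r)^\top\bU z=0$. It follows that $\Sigma(t)\bU z=0$ and $\cE(t)z=z$. By \eqref{decouple} and Proposition \ref{pro-lift},
\[
\cE(t)(\bfm(t)-z)=\widehat Y^*(t)-\Lambda(t).
\]
Step 1 now gives
\[
\bp(t)-P(t)\big(\widehat Y^*(t)-\Lambda(t)\big)\in\bU z+\pi^\top\mathcal K(t).
\]
By \eqref{kill}, for a.e.\ $t$ both $M(t)\bB(t)^\top$ and $\bC(t)^\top$ vanish on this set. Thus \eqref{open} becomes \eqref{feedback}.

\emph{Step 4: the closed loop.} Suppose that $v\in\cV$ also satisfies \eqref{feedback}, and let $\Delta$ denote differences from the optimal quantities. Then $\Delta\bY(s)=0$. The decomposition in Proposition \ref{pro-lift} is orthogonal, so $|\Delta\widehat Y|\le|\Delta\bY|$. By Step 2, on each compact subinterval of $[t_i,t_{i+1})$ there is $k$ with $|\Delta Z|+|\Delta u|\le k|\Delta\bY|$. If $\Delta\bY(t_i)=0$, then \eqref{lift} and Gronwall's inequality give $\Delta\bY=0$ on $[t_i,t_{i+1})$, and continuity gives $\Delta\bY(t_{i+1})=0$. By induction, $v=v^*$.
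\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Fix an admissible triple and $\theta\in L^2_{\cF_T}(\R^n)$. Consider the anticipated BSDE (see \cite{PY09})
\[
dX=\big\{A^\top X+\E_t[(\bar A^\top X)(t+\delta)]-\cQ Y\big\}dt+\zeta\,dW,\qquad X(T)=\theta,
\]
with $X=0$ after $T$. Solving it backward on intervals of length $\delta$ shows that it has a unique solution $(X,\zeta)$. Let $y$ be as in \eqref{voc}, with $t_0=s$ and with arbitrary square integrable adapted inputs $y(s)$, $f$ and $Z'$. In It\^o's formula for $\E\ip{X}{y}$, the terms with $\bar A$ cancel after a time shift. Therefore
\[
\E\ip{(\cQ Y,\theta)}{(y(\cdot),y(T))}=\E\Big\{\ip{X(s)}{y(s)}+\int_s^T\big[\ip{X}{f}+\ip{\zeta}{Z'}\big]dt\Big\}.
\]
Let $\bp'(t)=\E_t[(\cQ Y,\theta)]$ and $d\bp'=\bq'dW$. Inserting \eqref{voc} on the left shows that $X=\bD^\top\bp'$ and $\zeta=\bD^\top\bq'$. Consequently
\[
\bB^\top\bp'=B^\top X+\E_t[(\bar B^\top X)(t+\delta)],\qquad \bC^\top\bp'=C^\top X+\E_t[(\bar C^\top X)(t+\delta)].
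\]
By \eqref{adjoint}, the system \eqref{ham} is thus equivalent to \eqref{stat} with $\theta=X(T)$ and $X=\bD^\top\bp'$.

Proposition \ref{pro-stat} now gives existence and the stated formulas. By \eqref{expand} and (H2), every stationary triple is the optimal one. Its multiplier is unique because $\cT^\top$ is injective, and the multiplier determines $X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
(a) Property (H1) does not involve the weights. Choose $\cQ=0$ and let $G,\cR,\cN$ be identity matrices. Then (H2) and (R2) hold trivially. With $\sigma=\pi\Sigma\pi^\top$, condition (R1) reads $\sigma+D_TD_T^\top\ge cI$, and Remark \ref{rem-Q0} gives
\[
M=I-D_T^\top(\sigma+D_TD_T^\top)^{-1}D_T .
\]
By continuity, a regular solution of \eqref{ric} thus yields a solution of \eqref{small} with the stated properties. Conversely, given such a $\sigma$, define $M$ by this formula and $\Sigma(t)=\int_t^T(\bB M\bB^\top+\bC\bC^\top)dr$. Then $\pi\Sigma\pi^\top=\sigma$, and (iii) holds. The first assertion follows from Theorem \ref{thm1}.

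Put $\sigma_0(t)=\int_t^TC_TC_T^\top dr$, and assume \eqref{gram}. For $\sigma\ge\sigma_0(t)$, the matrix $M$ above lies between $0$ and $I$ and is Lipschitz in $\sigma$, uniformly in $t$. The Picard iterates for \eqref{small} that start at $\sigma_0$ therefore stay above $\sigma_0$ and converge on $[s,T]$. So (H1) holds.

Now assume (H1). If $B=\bar B=0$, then $\sigma=\sigma_0$, which gives \eqref{gram}. If $n=1$, then $M=\sigma/(\sigma+D_T^2)\le k\sigma$ for some $k$. Suppose that \eqref{gram} fails at $t$. Then $D_T(t)=0$ and $C_T=0$ a.e.\ on $[t,T]$. Gronwall's inequality gives $\sigma(t)=0$, contradicting $\sigma+D_T^2>0$.

(b) Under (A3) we have $\bU\ge0$. Suppose that (ii) holds. Apply \eqref{key} with $\tau=T$ and $p=0$, and note that $\bQ_\kappa\le\kappa\bU$ and $S\le\kappa S$. We obtain $\kappa(S+D^\top\bU D)\ge\varepsilon I$, which is \eqref{obs}.

Conversely, assume \eqref{obs}. For zero data and $v=(x,Z,u)\in\cV$, put
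\[
f(t)=\E\ip{\bU\bY(t)}{\bY(t)},\qquad \ell(t)=\E\big[\ip{\cR Z}{Z}+\ip{\cN u}{u}\big]\ge0 .
\]
We use It\^o's formula, Young's inequality and the bound $|\bU y|^2\le\|\bU\|\ip{\bU y}{y}$. They give constants $c,k>0$, independent of $v$, with
\[
f'+\ell=\E\big[-2\ip{\bU\bY}{\bB Z+\bC u}+\ip{(\cR+O)Z}{Z}+\ip{\cN u}{u}\big]\ge-kf+c\,\E(|Z|^2+|u|^2).
\]
Multiply by $\mathrm e^{k(t-s)}$, integrate, and use $G\ge0$. The result is
\[
\mathrm e^{k(T-s)}\Big[\E\ip{Gx}{x}+\int_s^T\ell\,dt+f(T)\Big]\ge\E\ip{(G+O(s))x}{x}+c\,\E\int_s^T(|Z|^2+|u|^2)dt .
\]
For $v\in\ker\cT$ the bracket equals $J_0(v)$, so (H2) holds.

(c) If $\Phi(T,t)$ is invertible for all $t\in[s,T]$, then \eqref{gram} and \eqref{obs} hold by continuity. This is the case when $\bar A=0$. It is also the case when $\delta(\|A\|_\infty+\mathrm e\|\bar A\|_\infty)\le1$. Indeed, let $y=\Phi(\cdot,t)x$ satisfy $y(T)=0$, and put $b=\max_{t\le r\le T}\mathrm e^{r/\delta}|y(r)|$. For $r\in[t,T]$,
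\[
|y(r)|\le b\,(\|A\|_\infty+\mathrm e\|\bar A\|_\infty)\int_r^T\mathrm e^{-\tau/\delta}d\tau\le b\,(\mathrm e^{-r/\delta}-\mathrm e^{-T/\delta}).
\]
Hence $b\le b(1-\mathrm e^{-(T-t)/\delta})$, so $b=0$ and $x=0$.

In the third case, $O$ is continuous, and it is positive definite because $\cQ>0$ a.e.\ and $\Phi(t,t)=I$. So \eqref{obs} holds. For $t\ge T-\delta$, the matrix $D_T(t)=\mathrm e^{-A(T-t)}$ is invertible. For $t<T-\delta$, the integral in \eqref{gram} dominates $\int_0^\delta\mathrm e^{-Ar}CC^\top\mathrm e^{-A^\top r}dr$, which is positive definite by the rank condition. Thus \eqref{gram} holds as well. In all three cases, (a) and (b) give the conclusion.
\end{proof}

\section{Concluding Remarks}

For bounded deterministic coefficients and any delay, solvability of Problem (D-BSLQ) for all data is characterized by the Riccati equation \eqref{ric}. The role usually played by well-posedness of the state equation is taken by the weaker property that every terminal value is attainable. The solution is obtained by solving a Riccati equation, a BSDE and an SDE one after another, and none of them contains a delayed or advanced unknown. The proof of the equivalence uses only the representation \eqref{lift}, with $\bD$ continuous and $\bB,\bC$ bounded. It therefore applies to any linear system with memory that has such a representation.

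We have not characterized solvability for one fixed set of data when (H1) or (H2) fails. Random coefficients and cross terms in the cost are also outside our results. With random $A$ or $\bar A$, the lifted state \eqref{lift} is in general not adapted, so a different construction would be needed.

\end{document}
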